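# A Short Analysis of the Pseudoflow Algorithm, the Pseudoflow-Based Simplex, and Their Parametric Versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hochbaum's theorem that the lowest label pseudoflow algorithm and the pseudoflow-based simplex solve the maximum flow problem in $O(mn\log n)$ time on a graph with $n$ nodes and $m\ge n$ arcs. The proof includes the parametric part of the theorem: either algorithm yields all breakpoints within the same bound when the source capacities are nondecreasing affine functions of a parameter, the sink capacities are nonincreasing affine functions, and the other capacities are fixed.

One counting lemma serves both algorithms, and it needs no ordering of the labels within a branch. The parametric analysis is reduced to a median search on a fixed graph, followed by two recursive calls that start from scratch. The only tools quoted are flow decomposition and a general-purpose dynamic tree structure.

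## 1 Introduction

This paper gives a simpler proof of the main result of Hochbaum [Hoc98]. Her pseudoflow algorithm, which grew out of the method of Lerchs and Grossmann [LG65], keeps a forest whose roots hold all excesses and deficits. It repeatedly joins a tree that has excess to a tree that has none. Her pseudoflow-based simplex works with the same forests but moves flow differently.

Let a network have a source, a sink, $n$ other nodes, and $m$ arcs among these other nodes. Capacities are finite and nonnegative. Arithmetic operations and comparisons have unit cost. In the time bounds we assume $m\ge n\ge2$; for sparser graphs read $m+n$ for $m$.

**Theorem 1.** *The following hold for the pseudoflow algorithm (with the splitting convention of Section 5.1) and for the pseudoflow-based simplex, each under the lowest label rule.*

*(a) The algorithm makes at most $m(n-1)$ mergers, or pivots. It yields a maximum flow, and the minimum cut with smallest source set, in $O(mn\log n)$ time.*

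*(b) Suppose the source capacities are nondecreasing affine functions of $\lambda$, the sink capacities are nonincreasing affine functions of $\lambda$, and the other capacities are constant. With the algorithm as the only cut solver, all breakpoints of the minimum cut capacity, and a nested family containing a minimum cut for every $\lambda$, can be found in $O(mn\log n)$ time. Minimum cuts for $K$ prescribed values of $\lambda$ can be listed in $O(mn\log n+nK)$ time.*

The extended abstract [Hoc98] states these time bounds, and the full treatment is in [Hoc08]. Hochbaum and Orlin [HO13] simplified the description of the pseudoflow algorithm by relating it to simplex, and obtained better bounds for its highest label variant. The parametric analysis of [Hoc08] follows the scheme of Gallo, Grigoriadis and Tarjan [GGT89], which passes flows down a recursion on contracted graphs. Beines et al. [BKM+24] avoid that scheme by sweeping through the breakpoints in order, but their bound is $O(mn^2)$.

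The proof given here makes two simplifications:

1. Mergers are counted by watching the labels on one side of a single forest edge (Lemma 6). The argument does not depend on the position of the strong roots or on the amounts pushed, so it covers both algorithms at once.
2. Reuse of flows is separated from recursion. Flows are reused only to find a median parameter value in a fixed graph (Lemma 10). The recursive calls inherit no flows or labels, and their costs form a geometric series.

Several ingredients are borrowed. Normalized trees and the two kinds of iteration are Hochbaum's. Valid labels and scanning pointers come from Goldberg and Tarjan [GT88]. Treating tree edges as usable in both directions, and counting pivots by showing that labels rise before an edge re-enters, are ideas of Goldfarb and Hao [GH90]. Their rule was implemented with dynamic trees in [GGT91]. The median search uses the line intersections of Eisner and Severance [ES76]. From [GGT89] it takes the retention of labels as the parameter moves, the two concurrent runs in opposite directions, and the comparison of a cut's size with $n/2$.

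### 1.1 Notation

Let $G=(V,A)$ be the network without its source $s$ and sink $t$, and let $G_{st}$ be the whole network. We may assume that there are no loops, no arcs into $s$ or out of $t$, and no arc from $s$ to $t$. For $S\subseteq V$ put $\bar S=V\setminus S$. The total capacity of the arcs from $X$ to $Y$ is $C(X,Y)$. For a function $g$ on the nodes, $g(S)$ is its sum over $S$.

Each member of $A$ is also regarded as an *edge* $[u,v]$ that can be traversed as either of the *arcs* $(u,v)$ and $(v,u)$. Parallel edges are kept distinct.

## 2 Minimum Cuts and the Maximum s-Excess Problem

Both algorithms work on the following problem of [Hoc98].

**Problem Name:** *Maximum s-Excess*
**Instance:** *A capacitated directed graph $G=(V,A)$ with a real weight $w_v$ on each node.*
**Optimization Problem:** *Maximize $h(S)=w(S)-C(S,\bar S)$ over $S\subseteq V$.*

A maximizer is called *optimal*. Given $G_{st}$, put $w_v=c_{sv}-c_{vt}$, where a missing arc has capacity zero. As in Picard's reduction [Pic76], the cut with source set $\{s\}\cup S$ has capacity
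$$C(\{s\},\bar S)+C(S,\{t\})+C(S,\bar S)=C(\{s\},V)-h(S). \tag{1}$$
Thus optimal sets correspond to minimum cuts.

## 3 Preliminaries

A *pseudoflow* $f$ assigns to each $a\in A$ a value $0\le f_a\le c_a$. The residual capacity $c_f$ of that edge is $c_a-f_a$ in the direction of $a$, and $f_a$ in the opposite direction. An arc is *residual* if its residual capacity is positive, and *saturated* otherwise. The *excess* $e(v)$ is $w_v$ plus the flow entering $v$ minus the flow leaving $v$.

Let $C_f(S,\bar S)$ be the total residual capacity from $S$ to $\bar S$. The net flow into $S$ equals both $e(S)-w(S)$ and $C_f(S,\bar S)-C(S,\bar S)$. Hence
$$h(S)=e(S)-C_f(S,\bar S). \tag{2}$$

We use dynamic trees [ST83] in the form of top trees [AHLT05, Theorem 1 and Section 2.5]. They maintain a forest on $n$ nodes in $O(n)$ space, with $O(\log n)$ time for each of the following *tree operations*:

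- insert or delete an edge;
- send a given amount of flow along the path between two nodes;
- find the first arc of least residual capacity on such a path, and that capacity;
- change the key of a node, or find a node of least key in a given tree.

For this purpose each top tree cluster stores the first bottleneck of its path in each direction, a pending flow increment, and an internal node of least key. These fields are updated in constant time when clusters are joined or split. A second key lets us mark and find a root in each tree.

## 4 Normalized Forests

Let $f$ be a pseudoflow and let $F$ be a spanning forest of $G$. The trees of $F$ are called *branches*, and each has a root. The pair $(F,f)$ is *normalized* if it has the following properties.

**Property 1** *Every node other than a root has excess zero.*

**Property 2** *Every arc from a parent to its child is residual.*

**Property 3** *The flow on each edge outside $F$ is zero or equals the capacity.*

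Joining the roots to one extra node gives a normalized tree in the sense of [Hoc98]. A branch and its nodes are *strong* if the root has positive excess, and *weak* otherwise. A *merger arc* is a residual arc from a strong node to a weak node.

**Lemma 2 (Optimality).** *If a normalized pair has no merger arc, then its set $S$ of strong nodes is optimal and is contained in every optimal set.*

*Proof.* By (2), $h(X)$ is at most the sum of the positive excesses, and $S$ attains this bound. Any set that attains it contains all strong roots and has no residual arc leaving it. By Property 2 it contains $S$. □

## 5 The Pseudoflow Algorithm and Its Analysis

### 5.1 Mergers and Raises

Let $(x,y)$ be a merger arc, and let $\rho$ and $\rho'$ be the roots of the branches of $x$ and $y$. The *merger path*
$$\rho=u_0,\ \ldots,\ x,\ y,\ \ldots,\ u_p=\rho'$$
follows $F$ from $\rho$ to $x$ and from $y$ to $\rho'$. By Property 2, all its arcs up to $y$ are residual. We isolate the features of an iteration that the analysis uses.

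**Definition 3.** *A* merger *on $(x,y)$ adds $[x,y]$ to $F$, changes flows only on the merger path, and may delete edges and change roots, subject to these conditions:*

*(i) each deleted edge lies on the merger path and is left saturated in the direction of that path;*

*(ii) the result is normalized, and each of its weak roots was a weak root before.*

**The pseudoflow iteration.** Add $[x,y]$ and root the combined tree at $\rho'$. Compute
$$\delta_0=e(\rho),\qquad \delta_i=\min\{\delta_{i-1},\,c_f(u_{i-1},u_i)\}\quad(1\le i\le p).$$
Send $\delta_i$ along $(u_{i-1},u_i)$. Wherever $\delta_i<\delta_{i-1}$, delete this edge and make $u_{i-1}$ a root.

An edge that has exactly enough room for the arriving flow is therefore kept. This is the second of the two splitting conventions allowed in [Hoc98, Section 5.1].

The iteration is a merger. Condition (i) and Property 3 are immediate. Node $u_{i-1}$ ends with excess $\delta_{i-1}-\delta_i$, so Property 1 holds and the roots created by deletions are strong. The new parent-to-child arcs are reverses of path arcs up to $y$, and those path arcs have just carried positive flow. No other parent-to-child arc loses residual capacity. So Property 2 holds.

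**Raises.** For the parametric analysis we also allow a *raise*, in which all weights increase by arbitrary nonnegative amounts and the forest is renormalized as follows. Visit the nonroots, children before parents. Each sends as much of its excess to its parent as the residual capacity permits. If some excess remains, delete the edge and make the node a root.

Flow moves only toward roots, deleted edges are saturated, and new roots are strong. A raise therefore satisfies condition (ii).

### 5.2 The Lowest Label Rule

Each node has an integer label $\ell(v)$. Initially $f=0$, each node is a branch by itself, and all labels are $0$.

> **procedure** Solve
> **begin**
>  **while** some strong node has label less than $n$ **do**
>   Let $k$ be the lowest label of a strong node.
>   **if** some residual arc $(x,y)$ has $x$ strong and $\ell(x)=k>\ell(y)$
>    **then** perform a merger on $(x,y)$
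>    **else** give label $k+1$ to all strong nodes of label $k$.
> **end**

The node $y$ is weak by the choice of $k$. We call $k$ the *level* of the merger. Section 5.5 checks that this procedure selects the same arcs as the rule as worded in [Hoc98].

A *run with $q$ raises* consists of the initialization, a call to Solve, and $q$ raises, each followed by another call to Solve. Labels are never reset during a run. Only strong nodes are relabeled, so condition (ii) implies that
$$\text{every weak root has label } 0. \tag{3}$$

Call an arc *open* if it is residual or its edge is in $F$.

**Lemma 4.** *Throughout a run, $\ell(u)\le\ell(v)+1$ for every open arc $(u,v)$.*

*Proof.* Flow changes only on edges that are in $F$ at the time. So an arc can become open only as the reverse of the selected merger arc, and it then leads to a higher label.

A node that is about to be relabeled has no open arc to a lower label. For residual arcs this is the test in Solve. For forest edges it holds because the neighbors of the node in $F$ are strong. □

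In particular, a merger of level $k$ has $\ell(y)=k-1$ and $1\le k\le n-1$.

### 5.3 Termination and Feasible Flows

**Corollary 5.** *When Solve stops, the strong nodes form the smallest optimal set.*

*Proof.* By Lemma 2 it suffices to exclude a merger arc $(x,y)$. The branch of $y$ has at most $n-1$ nodes, so (3) and Lemma 4 give $\ell(y)\le n-2$. But $\ell(x)=n$, contrary to Lemma 4. □

To obtain a maximum flow, let $S$ be the final strong set and extend $f$ to $G_{st}$ by saturating all source and sink arcs. Every network arc leaving $\{s\}\cup S$ is saturated, and no flow enters this set. Standard flow decomposition takes $O(mn)$ time. It produces cycles, and paths that start at $s$ or a weak root and end at $t$ or a strong root.

A cycle cannot cross the cut. A path that crosses it does so once, and must start at $s$ and end at $t$. The $s$–$t$ paths therefore form a feasible flow whose value is the capacity of the cut.

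### 5.4 Complexity

**Lemma 6.** *Suppose a merger on $(u,v)$ has level $k$, and no raise is applied while the edge remains in $F$. Then the next merger on this edge, in either direction, has level greater than $k$.*

*Proof.* The level of a merger is one more than the smaller label of its two ends. So it suffices to exclude another merger on the edge during the period in which $\ell(v)=k-1$. In that period $(v,u)$ cannot be selected, since $\ell(u)\ge k$. We show that if the edge leaves $F$ in that period, it leaves with $(u,v)$ saturated. Flows outside $F$ do not change, so $(u,v)$ cannot be selected either.

While the edge is in $F$, let $X$ be the component of $F-[u,v]$ that contains $u$. We claim that
$$\text{all labels in } X \text{ are at least } k.$$
Just after the merger on $(u,v)$ this holds because $X$ lies within the former strong branch of $u$. Consider a later merger in the period, on $(x,y)$. We have $x\notin X$, since otherwise $v$ would be a strong node with a lower label than $x$. Thus $X$ can gain nodes only if $y\in X$. The nodes gained were strong, so their labels are at least $\ell(x)>\ell(y)\ge k$. This proves the claim.

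For any such later merger, the claim and (3) also give $\rho'\notin X$. Both forest parts of the merger path, from $\rho$ to $x$ and from $y$ to $\rho'$, therefore end outside $X$. But a forest path that uses $(v,u)$ ends inside $X$. So every merger path through the edge, including the one that inserted it, uses it in the direction $(u,v)$. By condition (i), the edge can leave only with $(u,v)$ saturated. □

**Corollary 7.** *A run with $q$ raises has at most $(m+q)(n-1)$ mergers.*

*Proof.* The levels of the mergers on one edge are nondecreasing and lie in $\{1,\ldots,n-1\}$. Each repetition of a level can be charged to a raise that found the edge in $F$ between the two mergers. A raise finds at most $n-1$ edges in $F$. □

**Lemma 8.** *Suppose a merger that deletes $d$ edges can be carried out with $O(d+1)$ tree operations, as is the case for the pseudoflow iteration. Then a run with $q$ raises takes $O((m+n+q)\,n\log n)$ time and $O(m+n)$ space.*

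*Proof. Selecting arcs.* Each node has a pointer into the list of arcs leaving it. The pointer is reset when the node is relabeled. The key of $v$ is $\ell(v)$, or $\ell(v)+\frac12$ once its pointer has passed the end of the list. A heap holds the least key of each strong branch.

Take a strong node $x$ of least key, and stop if there is none or if $\ell(x)=n$. If its list is not finished, examine the current arc. Merge on that arc if it is residual and leads to a lower label, and otherwise advance the pointer.

An arc that is passed over is not an open arc to a lower label, because the forest neighbors of $x$ are strong. It cannot become one before $x$ is relabeled, since labels only rise and newly opened arcs lead to higher labels. So if the list of $x$ is finished, as are then the lists of all lowest strong nodes, Solve calls for a relabeling. These nodes come to the top of the heap in turn and are relabeled. In total there are at most $2mn$ pointer advances and $n^2$ node relabelings, each costing $O(\log n)$.

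*Updating the forest.* There are no more deletions than insertions, so by Corollary 7 the mergers use $O((m+q)n)$ tree operations. Each raise uses $O(n)$. Every operation affects $O(1)$ branches, and hence $O(1)$ heap entries. This gives the bound.

*The pseudoflow iteration.* Start with $z=\rho'$. While $z\ne\rho$ and the first bottleneck $(a,b)$ of the path from $\rho$ to $z$ has residual capacity $\gamma<e(\rho)$, send $\gamma$ from $\rho$ to $z$, delete $[a,b]$, make $a$ a root, and set $z=a$. Finally send the remaining excess of $\rho$ to $z$.

The first bottleneck is the last place where the sequence $\delta_i$ drops. Sending $\gamma$ lowers all earlier $\delta_i$ by $\gamma$ and leaves the same problem on the shorter path. So this performs the iteration of Section 5.1 with $O(d+1)$ tree operations. □

Taking $q=0$ and using Section 5.3 proves Theorem 1(a) for the pseudoflow algorithm.

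### 5.5 The Original Wording of the Rule

With labels shifted to start at $0$, the rule in [Hoc98] selects a merger arc $(x,y)$ with $\ell(y)$ least. It then lifts the labels in the branch of $x$, and only that branch, to at least $\ell(y)+1$. In a run without raises this permits the same mergers as Solve.

Indeed, when Solve merges, Lemma 4 shows that its candidates are exactly the merger arcs whose heads have least label. It remains to see, by induction on the mergers, that the two rules give each weak node $v$ the same label. Solve gives it the highest level of a merger at whose start $v$ was strong, or $0$ if there is none. The original rule counts only those mergers whose strong branch contained $v$.

These maxima agree. A strong branch stays intact until its own merger. The tail of that merger was strong throughout the wait, so its label is at least the level of every merger performed during the wait.

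## 6 The Pseudoflow-Based Simplex

Give each node $v$ supply $w_v$, and add a node $r$ with supply $-w(V)$. Add uncapacitated *excess arcs* $(v,r)$ of cost $1$ and *deficit arcs* $(r,v)$ of cost $0$. The arcs of $A$ have cost $0$. A normalized pair gives a feasible basis of this extended network, consisting of $F$, the excess arcs of the strong roots, and the deficit arcs of the weak roots. The node potentials are $1$ on strong nodes and $0$ elsewhere. Hence the arcs eligible to enter the basis are exactly the merger arcs.

**The simplex iteration.** An entering arc $(x,y)$ closes the cycle that goes from $r$ along the merger path and back to $r$. The residual capacities around this cycle are
$$e(\rho),\quad c_f(u_0,u_1),\ \ldots,\ c_f(u_{p-1},u_p),\quad -e(\rho').$$
Add $[x,y]$ to $F$ and send the minimum $\delta$ of these numbers along the merger path. The first arc attaining the minimum leaves the basis, as in [C76, Hoc98]. If it is the first or the last arc of the cycle, then $\rho$ or $\rho'$, respectively, ceases to be a root. Otherwise its edge is deleted from $F$.

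This iteration is a merger. Condition (i) and Properties 1 and 3 are immediate. No root is created, and $\rho$ remains a root only if its excess remains positive.

For Property 2, path arcs before the leaving arc point away from the root $\rho$, and they had residual capacity greater than $\delta$. Path arcs after the leaving arc point toward the root $\rho'$. If $\delta>0$, their reverses are residual because flow has just been sent. If $\delta=0$, the leaving arc comes after $y$, so their reverses were already parent-to-child arcs.

The iteration takes $O(1)$ tree operations. Sections 5.2–5.5 therefore apply unchanged, and Theorem 1(a) follows for simplex. Lemma 8 also covers simplex runs with raises. There a raise is the basis adjustment that restores feasibility after the supplies change.

## 7 Parametric Analysis for Both Algorithms

Under the hypothesis of Theorem 1(b), the weights are $w_v(\lambda)=a_v+b_v\lambda$ with $b_v\ge0$. Write $h_\lambda$ for the objective. We compute *thresholds* $\beta_v$ such that $\{v:\beta_v\le\lambda\}$ is optimal for every real $\lambda$. We begin with the classical nesting property (see [ES76, GGT89]).

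**Lemma 9.** *Let $\lambda\le\mu$. If $X$ is optimal at $\lambda$ and $Y$ is optimal at $\mu$, then $X\cap Y$ is optimal at $\lambda$ and $X\cup Y$ is optimal at $\mu$.*

*Proof.* Each arc leaves the sets $X\cap Y$ and $X\cup Y$ no more often, in total, than it leaves $X$ and $Y$. Hence
$$h_\lambda(X\cap Y)+h_\mu(X\cup Y)\ \ge\ h_\lambda(X)+h_\mu(Y)+(\mu-\lambda)\,b(X\setminus Y).$$
The last term is nonnegative, so neither set on the left can be suboptimal. □

Let $P(\lambda)$ be the smallest optimal set, and let $Q(\lambda)$ be the complement of the largest optimal set. These two sets are disjoint. By Lemma 9, $P(\lambda)$ can only grow as $\lambda$ increases, and $Q(\lambda)$ can only grow as $\lambda$ decreases.

A *forward run* uses the weights $w(\lambda)$ and ends with strong set $P(\lambda)$. Increasing $\lambda$ is a raise for this run.

A *reverse run* uses the weights $-w(\lambda)$ on the graph with all arcs reversed. Its objective at $S$ is $h_\lambda(\bar S)$ minus a term independent of $S$, so it ends with strong set $Q(\lambda)$. Decreasing $\lambda$ is a raise for this run.

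### 7.1 Finding a Median

An interval $[\alpha,\omega]$ *brackets* an instance if $\emptyset$ is optimal at $\alpha$ and $V$ is optimal at $\omega$.

**Lemma 10.** *Given a bracketing interval, one can find in $O((m+n)\,n\log n)$ time a value $\lambda$ in it and disjoint sets $P,Q$, each of size at most $n/2$, such that both $P$ and $\bar Q$ are optimal at $\lambda$.*

*Proof.* Keep a finished forward run at $\lambda^-$ and a finished reverse run at $\lambda^+\ge\lambda^-$. Their strong sets $P=P(\lambda^-)$ and $Q=Q(\lambda^+)$ will always have size at most $n/2$. They are disjoint, since $P\subseteq P(\lambda^+)$. Start with $\lambda^-=\alpha$ and $\lambda^+=\omega$, so that $P=Q=\emptyset$. Repeat the following round.

1. Choose $\lambda\in[\lambda^-,\lambda^+]$ with $h_\lambda(P)=h_\lambda(\bar Q)$. Such a value exists because both sides are affine, $P$ is optimal at $\lambda^-$, and $\bar Q$ is optimal at $\lambda^+$.
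2. Copy the current states of both runs. Continue each copy with a raise to $\lambda$ and a call to Solve, alternating single machine steps between the copies that have not finished. *Accept* the first copy that finishes with at most $n/2$ strong nodes, and discard the other. Some copy is accepted, since $P(\lambda)$ and $Q(\lambda)$ are disjoint.
3. Let the accepted copy replace its original, and update $\lambda^-,P$ or $\lambda^+,Q$ accordingly. Stop if its strong set has not changed.

On stopping, one of $P$ and $\bar Q$ has just been found optimal at $\lambda$. By step 1 the other is optimal too. Every earlier round enlarges $P$ or $Q$, so there are at most $n+1$ rounds.

The initial computations and the accepted continuations together form one forward run and one reverse run, each with at most $n+1$ raises. By Lemma 8 they cost $O((m+n)n\log n)$. In each round the discarded copy takes at most one step more than the accepted one. Choosing $\lambda$ and copying the states cost $O(m+n)$ per round. □

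### 7.2 Finding All Breakpoints

For $X\subseteq Y\subseteq V$, maximizing $h_\lambda(S)$ subject to $X\subseteq S\subseteq Y$ is again an s-excess problem, which we call the instance *between $X$ and $Y$*. Its graph is the subgraph induced by $Y\setminus X$, and its weights are
$$w_v(\lambda)+C(X,\{v\})-C(\{v\},\bar Y).$$
Its objective at $Z$ is $h_\lambda(X\cup Z)-h_\lambda(X)$. It has the same slopes $b_v$ and is built in linear time.

*Proof of Theorem 1(b).* First suppose that $[\alpha,\omega]$ brackets the instance. We compute thresholds in this interval that are correct throughout it. If there are no nodes, there is nothing to do. Otherwise obtain $\lambda,P,Q$ from Lemma 10 and put $\beta_v=\lambda$ for $v\notin P\cup Q$. Then solve recursively, from scratch,

- the instance between $\emptyset$ and $P$, which is bracketed by $[\alpha,\lambda]$, and
- the instance between $\bar Q$ and $V$, which is bracketed by $[\lambda,\omega]$.

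For $\alpha\le\mu<\lambda$, the set $\{v:\beta_v\le\mu\}$ is by induction a best subset of $P$ at $\mu$. For $\lambda\le\mu\le\omega$, it is a best superset of $\bar Q$. In both cases Lemma 9 shows that the family in question contains an optimal set. So the thresholds are correct.

The instances at depth $d$ are node-disjoint subgraphs with at most $n/2^d$ nodes each. Their total size is at most $m+n$. The running time is therefore
$$\sum_{d\ge0}O\!\left((m+n)\,\frac{n}{2^d}\,\log n\right)=O(mn\log n).$$

For a general instance, let
$$L=1+\frac{\sum_v|a_v|+\sum_{(i,j)\in A}c_{ij}}{\min\{b_v:b_v>0\}},$$
or $L=1$ if all slopes are zero. For $X\subseteq Y$, the affine function $h_\lambda(Y)-h_\lambda(X)$ is either constant or has its zero in $(-L,L)$. Since the sets $P(\lambda)$ are nested, $P(-L)$ is optimal for all $\lambda\le-L$, and $P(L)$ is optimal for all $\lambda\ge L$.

Compute these two sets, and put $\beta_v=-\infty$ on $P(-L)$ and $\beta_v=+\infty$ outside $P(L)$. For $\lambda\in[-L,L]$ the optimal set $P(\lambda)$ lies between them. The instance between them is bracketed by $[-L,L]$, so the recursion supplies the remaining thresholds.

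Finally, the slope of $\max_S h_\lambda(S)$ jumps at $\lambda$ by the sum of $b_v$ over the nodes with $\beta_v=\lambda$. By (1), on the parameter range of the network the breakpoints of the minimum cut capacity are the finite thresholds of nodes with $b_v>0$. A minimum cut for any prescribed $\lambda$ is read from the thresholds in $O(n)$ time. □

### 7.3 Comparing the Proofs

The analysis in [Hoc08] keeps the labels monotone along each branch, organizes the search for merger arcs around this order, and treats the simplex variant separately. Here the only global invariants on labels are (3) and Lemma 4, and simplex requires only a check of Definition 3. In exchange we use one more standard tree operation, the query for a least key.

In the scheme of [GGT89], each probe of the parameter is followed by a contraction, and flows are carried into the contracted graphs. Its analysis must show that computations on a succession of different graphs cost no more than one run. In Lemma 10 the graph never changes, so the accepted computations in each direction are one run by definition. Each run reports only its strong set, which also removes the separation of zero-deficit branches used in [Hoc98] to recover both extreme minimum cuts.
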